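# Momentum and Asynchrony Can Run Streaming PCA Backwards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Streaming PCA has no spurious local optima, and asynchronous momentum SGD (Async-MSGD) solves it when the delay is small. We ask which eigenvector the algorithm finds when the delay is large but the iterates stay bounded. We work in the small-step limit, with a delay that is short compared with the memory of the momentum. Let $\eta$ be the step size, $\mu$ the momentum, $\tau$ the delay and $\lambda_1$ the top eigenvalue. The answer is governed by $\eta\tau\lambda_1/(1-\mu)$. Below $1/2$, the algorithm converges to the leading eigenvector from every unit vector not orthogonal to it, and this constant is sharp. Above $1/2$, the iterates oscillate. For clustered spectra and a random unit start, the axis of oscillation follows Oja's ODE multiplied by an explicit factor. The factor tends to $+\infty$ at $5/7$ and is negative from $5/7$ to about $0.80$. In that range, Async-MSGD finds the eigenvector of the *smallest* eigenvalue. For general spectra, we determine which eigenvectors carry an attracting oscillation. All results extend to unbounded random delays.

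## 1 Introduction

In distributed learning with a parameter server, workers return stochastic gradients computed at outdated parameters, and the server usually feeds them to a momentum update. Liu et al. (2018) proposed streaming PCA as a test case for this algorithm. The task is to maximize $v^\top\Sigma v$ over the unit sphere $\mathbb S$, given independent samples $X_k$ with covariance $\Sigma$. Async-MSGD takes
$$v_{k+1}=v_k+\mu(v_k-v_{k-1})+\eta\,(I-v_{k-\tau_k}v_{k-\tau_k}^\top)X_kX_k^\top v_{k-\tau_k}.\tag{1.1}$$
They show that if $\tau_k\lesssim(1-\mu)^2/(\lambda_1\eta^{1-\gamma})$ for some $\gamma>0$, the iterates follow Oja's ODE. In the eigenbasis of $\Sigma$, this means
$$\log\Big|\frac{v_k^{(i)}}{v_k^{(j)}}\Big|\approx\log\Big|\frac{v_0^{(i)}}{v_0^{(j)}}\Big|+(\lambda_i-\lambda_j)\frac{k\eta}{1-\mu}.\tag{1.2}$$

Later work has improved the theory of delayed methods considerably, but two gaps remain.

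**(A)** Convergence guarantees do not locate the point where (1.1) fails. For general nonconvex objectives, Stich and Karimireddy (2020) and Dahan et al. (2026) prove approximate stationarity under conservative step sizes. Wang et al. (2026) prove linear convergence for asynchronous eigenspace computation, using a normalized finite-sum method without momentum.

**(B)** Linear stability analysis (Giladi et al., 2020; Gürbüzbalaban et al., 2026) says when an optimum is lost, but not where the iterates go next. Large-step oscillations have been studied without delay, for Oja's rule by Zufiria (2002) and for matrix factorization by Chen and Bruna (2023).

The second gap matters for (1.1), because only the direction of $v_k$ is of interest. An oscillating norm need not be a failure. We therefore ask:

> ***When the delay is too large for convergence but the iterates stay bounded, which eigenvector does Async-MSGD find?***

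It can be the worst one. Put $r=\eta\tau/(1-\mu)$ and suppose that $(1-\mu)\tau$ is small. We prove three results.

1. For every $\Sigma$ with an eigengap, the algorithm converges globally if $r\lambda_1<1/2$. The constant is sharp (Theorem 3.1).
2. For general $\Sigma$, the sign of an explicit cubic decides whether the oscillation along a given eigenvector attracts. Past $5/7$, only the bottom eigenvector can attract (Theorem 3.2).
3. For $\Sigma$ close to $I$ and a random unit start, (1.2) holds with its last term multiplied by an explicit factor $\chi(r)$. This factor is positive for $1/2<r<5/7$, has infinite one-sided limits at $5/7$, and is negative for $5/7<r<r_*\approx0.80$ (Theorem 3.3).

In the third result, the same step size and momentum find the leading eigenvector once the delay is removed. We know of no earlier result in which staleness reverses the order of the eigenvectors. Our statements are asymptotic, and Section 6 lists their limitations.

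The main observation is that (1.1) with high momentum is a perturbation of an integrable Hamiltonian system, that of Garnier (1919). Its conserved quantities (see Wojciechowski, 1985) give us Lyapunov functions. They also show that the sign of the energy decides whether the Rayleigh quotient rises or falls.

We use several other classical ideas. The gradient form of Oja's equation is due to Wyatt and Elfadel (1995). The reduction of a small delay to an ODE goes back to Ryabov and Driver (see Chicone, 2003). The scalar energy balance, including the value $4/5$ behind our $5/7$, is that of the symmetric Takens–Bogdanov bifurcation (Carr, 1981). Stabilization by oscillation is familiar from Kapitza's pendulum.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $v^1,\dots,v^d$ for orthonormal eigenvectors of $\Sigma$, and $v^{(i)}=v^\top v^i$. A dot is a time derivative. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ are independent of $t$ and of the small parameters $\epsilon,\delta,\nu$.

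## 2 Async-MSGD and the Energy Landscape of Streaming PCA

**Assumption 2.1.** The samples $X_k\in\mathbb R^d$ are i.i.d. and bounded. The matrix $\Sigma=\mathbb E[X_kX_k^\top]$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$.

As in Liu et al. (2018), we start at rest, with $v_k=v_0$ for $k\le0$. We fix $\epsilon>0$ and $r\ge0$ and take
$$\mu=1-\epsilon\sqrt\eta,\qquad \tau_k=\tau=\lfloor\epsilon r/\sqrt\eta\rfloor .\tag{2.1}$$
As $\eta\to0$, we have $\eta\tau/(1-\mu)\to r$ and $(1-\mu)\tau\to\epsilon^2r$. Thus small $\epsilon$ means that the delay is short compared with the momentum memory $1/(1-\mu)$.

Let $g(v)=\Sigma v-(v^\top\Sigma v)v$, and let $\mathcal Sf(t)=f(t-\epsilon r)$ be the staleness operator. The limit of the algorithm is
$$\ddot V+\epsilon\dot V=\mathcal S\,g(V)\quad(t>0),\qquad V=v_0,\ \dot V=0\quad(t\le0).\tag{2.2}$$

**Lemma 2.2.** If the solution of (2.2) exists on $[0,t_1]$, then $\max_{k\le t_1/\sqrt\eta}|v_k-V(k\sqrt\eta)|\to0$ in probability as $\eta\to0$.

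All proofs are in Appendix A. The clock $k\eta/(1-\mu)$ in (1.2) equals $t/\epsilon$.

We work in the eigenbasis and put
$$w=\Sigma^{1/2}V,\quad p=\dot w,\quad q=|w|^2,\quad F(w)=\tfrac14q^2-\tfrac12w^\top\Sigma w,\quad E=\tfrac12|p|^2+F(w).$$
Then (2.2) reads $\ddot w+\epsilon\dot w=-\mathcal S\nabla F(w)$. At $\epsilon=0$ this is the Garnier system, with energy $E$. The next lemma shows that the delay acts as negative friction proportional to the Hessian.

**Lemma 2.3.** Let $w$ be a solution that either starts at rest or solves the equation for all past times. Suppose that $|w|+|p|\le B$ up to time $t_1$. For small $\epsilon$, at all times $t\le t_1$ where the equation holds,
$$\dot p=-\nabla F(w)-\epsilon\big(I-r\nabla^2F(w)\big)p+\epsilon^2\zeta,\qquad|\zeta|\le C(|p|+|\nabla F(w)|).\tag{2.3}$$
For a start at rest, moreover, $\zeta_i=\alpha_t(\lambda_i)w_i+\beta_t(\lambda_i)p_i$, where $\alpha_t,\beta_t$ are bounded by $C$ and $C$-Lipschitz on $[0,\lambda_1]$. The constants depend only on $B$, $r$ and an upper bound for $\lambda_1$.

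Along an eigenvector with eigenvalue $1$, the unperturbed motion is the Duffing oscillator
$$\dot x=p,\qquad\dot p=x-x^3,\qquad E=\tfrac12p^2-\tfrac12x^2+\tfrac14x^4 .$$
For $-1/4<E<0$, the coordinate $x$ keeps its sign. For $E>0$, it swings through the origin. Let $T(E)$ be the minimal period of $x^2$ and $\langle\cdot\rangle$ the average over that period. Define
$$m(E)=\langle x^2\rangle,\qquad\Omega(E)=\frac{\langle(3x^2-1)p^2\rangle}{\langle p^2\rangle}.$$
By (2.3), an oscillation gains energy when $r\,\Omega(E)>1$ and loses energy when $r\,\Omega(E)<1$. The following lemma is classical (Carr, 1981; Guckenheimer and Holmes, 1983, §7.3). We include a short proof.

**Lemma 2.4.** We have $\Omega(E)\to2$ as $E\to-1/4$. As $E\to0$, we have $\Omega(E)\to7/5$ and $m(E)\asymp1/\log(1/|E|)$. The function $\Omega$ has a positive global minimum at a unique point $E_*>0$. On $(-1/4,E_*)\setminus\{0\}$, we have $d\Omega/dE<0$ and $m<1$.

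Put $r_*=1/\Omega(E_*)$ and $\mathcal I=(\tfrac12,r_*)\setminus\{\tfrac57\}$. For $r\in\mathcal I$, let $\bar E=\bar E(r)$ be the root of $r\,\Omega(\bar E)=1$ in $(-1/4,E_*)$, and define
$$\boxed{\ \chi(r)=-\frac{m^2}{4\bar E\,\big(1+r(1-m)\big)},\qquad m=m(\bar E).\ }\tag{2.4}$$
By Lemma 2.4, $\bar E$ has the sign of $r-5/7$, and $\chi$ has the opposite sign. Also $\chi\to1$ as $r\downarrow1/2$, and $|\chi|\to\infty$ as $r\to5/7$.

## 3 Convergence Analysis

We first treat the range in which the algorithm converges. We then study oscillations near each eigenvector, and finally follow a trajectory from a random start.

### 3.1 Global Convergence

**Theorem 3.1.** Suppose that $\lambda_1>\lambda_2$ and $r\lambda_1<1/2$. There is $\epsilon_0=\epsilon_0(\Sigma,r)>0$ such that for all $\epsilon\le\epsilon_0$ and all $v_0\in\mathbb S$ with $v_0^{(1)}\ne0$,
$$V(t)\to\operatorname{sign}(v_0^{(1)})\,v^1\qquad(t\to\infty).$$
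For $r=0$, this holds for every $\epsilon>0$. If $r\lambda_1>1/2$ and $\epsilon$ is small, then $\pm v^1$ are linearly unstable.

In this regime, the exact tradeoff between asynchrony and momentum is therefore $\tau<(1-\mu)/(2\eta\lambda_1)$. The mode that first becomes unstable is the norm of $V$, so the fate of the direction needs a separate analysis.

### 3.2 Local Algorithmic Dynamics

Fix $j$ with $r\lambda_j\in\mathcal I$, and put
$$\bar E=\bar E(r\lambda_j),\qquad z_\pm=\tfrac12\Big(1\pm\sqrt{1+4\bar E}\Big),\qquad D(z)=(1-z)(z-z_+)(z-z_-).$$
The balanced oscillation along $v^j$ has its outer turning point at $\rho v^j$, where $\rho=\sqrt{2z_+}$. Let $V_\perp$ be the component of $V$ orthogonal to $v^j$.

**Theorem 3.2.** The following hold for all small $\epsilon$.

(a) Suppose that $D(\lambda_i/\lambda_j)>0$ for all $i\ne j$. For all $v_0$ in a neighborhood of $\rho v^j$ in $\mathbb R^d$, we have $V_\perp\to0$ exponentially, while $E/\lambda_j^2=\bar E+O(\epsilon)$ for all time.

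(b) Suppose that $D(\lambda_i/\lambda_j)<0$ for some $i$. There is $\nu>0$, independent of $\epsilon$, such that $\sup_t(|V_\perp|+|\dot V_\perp|)>\nu$ whenever $|v_0-\rho v^j|\le\nu$ and $v_0^{(i)}\ne0$.

Reading off the sign of $D$ gives three conclusions.

- If $1/2<r\lambda_1<5/7$ and $\lambda_1>\lambda_2$, the oscillation along $v^1$ attracts provided that no ratio $\lambda_i/\lambda_1$ lies in the resonance interval $[z_-,z_+]$ around $1/2$.
- If $5/7<r\lambda_j<r_*$, the oscillation along $v^j$ is unstable towards every eigenvector with a smaller eigenvalue. This includes $j=1$, however large the eigengap.
- If $5/7<r\lambda_d<r_*$, the oscillation along $v^d$ attracts provided that $\lambda_d$ is simple and $\lambda_1/\lambda_d<z_+$.

### 3.3 Reversal of Oja's ODE

We now show that the algorithm reaches the wrong eigenvector from its usual initialization. Since the coordinates oscillate, we compare their amplitudes
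$$\mathcal A_i(t)=\big(V^{(i)}(t)^2+\dot V^{(i)}(t)^2\big)^{1/2}.$$

**Theorem 3.3.** Fix $r\in\mathcal I$ and a symmetric matrix $A$ that is not a multiple of $I$. There are $C,\epsilon_0>0$ such that the following holds for each $\epsilon\le\epsilon_0$. Let $\Sigma=I+\delta A$, and let $v_0$ be uniform on $\mathbb S$. With probability tending to one as $\delta\downarrow0$, the solution of (2.2) exists and is bounded for all time, and for all $t\ge\delta^{-1/2}$ and all $i,j$,
$$|E(t)-\bar E(r)|\le C\epsilon,\qquad\left|\log\frac{\mathcal A_i(t)}{\mathcal A_j(t)}-\log\Big|\frac{v_0^{(i)}}{v_0^{(j)}}\Big|-\chi(r)(\lambda_i-\lambda_j)\frac t\epsilon\right|\le C(\epsilon+\delta t).\tag{3.1}$$

The drift in (3.1) has order $\delta t/\epsilon$, so it dominates the error when $\epsilon$ is small.

Suppose that $5/7<r<r_*$ and that the smallest eigenvalue of $A$ is simple. Then $V^{(i)}\to0$ exponentially for every $i<d$, while $V^{(d)}$ swings between values close to $\pm\rho$, with $\rho>\sqrt2$. Lemma 2.2 transfers this to the single-sample algorithm (1.1). For each $\nu>0$ there is $t_1$ such that, for each $t_2>t_1$,
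$$\mathbb P\big(\operatorname{dist}(v_k,\mathbb Rv^d)\le\nu\ \text{ whenever }t_1\le k\sqrt\eta\le t_2\ \big|\ v_0\big)\to1\qquad(\eta\to0).$$
Just below $5/7$, the direction instead approaches the top eigenspace, faster than (1.2) predicts by an arbitrarily large factor.

The proof has three phases, which we describe starting from the last. Throughout, $r\in\mathcal I$, $\Sigma=I+\delta A$, and $\epsilon$ is small and fixed.

**• Phase III: Drift of the axis.** Once the oscillation has the balanced energy, its axis turns slowly.

**Proposition 3.4.** Consider solutions of (2.2) along a sequence $\delta\to0$, and times $t_0=t_0(\delta)$. Suppose that $|V|+|\dot V|$ is bounded up to $t_0$ by a constant independent of $\epsilon$ and $\delta$. Suppose also that $(V,\dot V)(t_0)\to(x_0v_0,p_0v_0)$, where $v_0\in\mathbb S$ has no zero coordinate and $(x_0,p_0)$ has Duffing energy $\bar E+O(\epsilon)$. Then for small $\delta$, (3.1) holds for all $t\ge t_0$, with $t-t_0$ in place of $t$ in the drift and error terms.

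**• Phase II: Growth of the oscillation.** Before the axis has time to turn, the motion is described by
$$\ddot x+\epsilon\dot x=\mathcal S(x-x^3).\tag{3.2}$$
For $r>5/7$, the energy has to cross zero, and the trajectory could be captured by the origin. Capture is exceptional.

**Proposition 3.5.** Every nonconstant solution of (3.2) with $(x,\dot x)\to(1,0)$ as $t\to-\infty$ exists on $\mathbb R$, and $(x,\dot x)$ is bounded independently of $\epsilon$. With at most two exceptions up to time shift, its energy is eventually within $C\epsilon$ of $\bar E$.

**• Phase I: Leaving the sphere.** The initial force is tangent to $\mathbb S$, so the radial instability is seeded only at order $\delta^2$. Put $g_0=Av_0-(v_0^\top Av_0)v_0$.

**Proposition 3.6.** There are complex numbers $c_0\ne0$ and $\omega\notin\mathbb R$, with $\sigma=\operatorname{Re}\omega>0$, that have the following property. Put $t_\delta=\sigma^{-1}\log\delta^{-2}$, and let $\delta\to0$ along a sequence on which $\delta^2e^{\omega t_\delta}\to e^{i\phi}$. For each $v_0\in\mathbb S$, there is a solution $x$ of (3.2) with
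$$x(t)=1+\operatorname{Re}(\xi e^{\omega t})+O(e^{2\sigma t}),\quad\dot x(t)\to0\quad(t\to-\infty),\qquad\xi=c_0e^{i\phi}|g_0|^2,$$
such that $(V,\dot V)(t_\delta+\cdot)\to(xv_0,\dot xv_0)$ uniformly on each half-line $(-\infty,t_1]$ on which $x$ exists. Constants here may depend on $\epsilon$.

## 4 Extension to Unbounded Random Delay

Let $\Theta\ge0$ satisfy $\mathbb E\Theta=1$ and $\mathbb Ee^{c\Theta}<\infty$ for some $c>0$. Replace the delay in (2.1) by
$$\tau_k=\lfloor\epsilon r\Theta_k/\sqrt\eta\rfloor,$$
where the $\Theta_k$ are i.i.d. copies of $\Theta$, independent of the data. An exponential $\Theta$ gives the geometric staleness of Mitliagkas et al. (2016).

All results above remain true with
$$\mathcal Sf(t)=\mathbb E f(t-\epsilon r\Theta).$$
The constants $C$ and $\epsilon_0$ now depend on the law of $\Theta$, but the thresholds and the factor $\chi$ depend only on the mean delay. The appendix is written in this generality.

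## 5 Numerical Illustration

The quantities in (2.4) can be expressed through complete elliptic integrals. Some rounded values follow.

| $r$ | 0.511 | 0.591 | 0.683 | 0.745 | 0.791 |
|---|---|---|---|---|---|
| $\bar E$ | −0.222 | −0.083 | −0.0098 | 0.0103 | 0.059 |
| $m$ | 0.97 | 0.78 | 0.54 | 0.54 | 0.70 |
| $\chi$ | 1.05 | 1.6 | 5.8 | −5.3 | −1.7 |

The known value $\min_E\langle x^2p^2\rangle/\langle p^2\rangle\approx0.752$ gives $r_*\approx0.80$ and $E_*\approx0.089$. So Theorem 3.2 yields a bottom-eigenvector attractor for ratios $\lambda_1/\lambda_d$ up to about $1.08$. No proof uses these numbers.

We have run no simulations. In the experiment of Liu et al. (2018), $\lambda_1=4$ and $\eta=0.0005$. For $\mu=0.9$ and $0.95$, our first threshold gives $\tau=25$ and $12.5$, against their reported $30$ and $10$. Since $\epsilon$ is not small there, this comparison is only indicative.

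## 6 Open Questions

**(A)** Theorem 3.3 takes $\delta\to0$ after fixing $\epsilon$. For a fixed spectrum and $\epsilon\to0$, we prove only the local statement, Theorem 3.2. How large is the basin of the bottom eigenvector in that case?

**(B)** Our $\epsilon_0$ is not explicit, and $\mu\to1$ in (2.1). Does reversal also occur at moderate momentum?

**(C)** Sampling noise vanishes in (2.2). What does the speed-up just below $5/7$ cost in stationary variance?

## Appendix A: Proofs

A prime denotes differentiation along the unperturbed flow $w'=p$, $p'=(\Sigma-q)w$. We often use
$$\nabla^2F(w)p=(q-\Sigma)p+2(w\cdot p)w.$$
Rescaling time by $\sqrt\lambda$ replaces $(\Sigma,\epsilon,r)$ by $(\Sigma/\lambda,\epsilon/\sqrt\lambda,r\lambda)$, so we may normalize one eigenvalue to $1$. An upper bound on $E$ bounds $(w,p)$. It therefore prevents blow-up and makes Lemma 2.3 applicable.

### A.1 Proof of Lemma 2.2

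Put $h=\sqrt\eta$ and $d_k=(v_k-v_{k-1})/h$. Then
$$v_{k+1}=v_k+hd_{k+1},\qquad d_{k+1}=d_k+h\big[-\epsilon d_k+\mathbb E_\Theta\,g(v_{k-\lfloor\epsilon r\Theta/h\rfloor})+n_k\big],$$
where the $n_k$ are martingale differences. Stop when $|v_k-V(kh)|$ first exceeds $1$. Until then the $n_k$ are bounded, so Doob's inequality shows that $\max_k|h\sum_{l\le k}n_l|$ is $O(\sqrt h)$ in probability.

The pair $(V,\dot V)(kh)$ satisfies the same recursion with $n_k=0$, up to $O(h^2)$ per step. Apply Gronwall's inequality to the running maximum of the difference. That maximum is $O(\sqrt h)$ in probability, so with probability tending to one we never stop. ∎

### A.2 Proof of Lemma 2.3

**Lemma A.1.** Let $Y$ be a locally Lipschitz vector function on $(-\infty,t]$, of at most polynomial growth, with $|\dot Y|\le B(|Y|+\mathcal S|Y|)$ almost everywhere. If $\mathbb Ee^{4B\epsilon r\Theta}\le5/3$, then $|Y(t-s)|\le3e^{4Bs}|Y(t)|$ for all $s\ge0$.

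*Proof.* Let $N=\sup_{s\ge0}e^{-4Bs}|Y(t-s)|$, which is finite. Then $|\dot Y(t-s)|\le\frac83BNe^{4Bs}$. Integrating gives $N\le|Y(t)|+\frac23N$. ∎

Apply Lemma A.1 to $Y=(\nabla F(w),p)$. The function $f=\nabla F(w)$ is $C^{1,1}$ in time and satisfies $|\ddot f|\le C(|Y|+\mathcal S|Y|)$. Hence $|\ddot f(t-s)|\le Ce^{Cs}|Y(t)|$. Taylor's formula and the exponential moment of $\Theta$ give
$$|\mathcal Sf-f+\epsilon r\dot f|\le C\epsilon^2|Y|.\tag{A.1}$$
This is (2.3).

For the second claim, regard $q(\cdot)$ as given. For complex $|z|\le\lambda_1+1$, consider the $C^1$ functions $y$ that are affine for $t\le0$ and satisfy
$$\ddot y+\epsilon\dot y=\mathcal S[(z-q)y]\qquad(t>0).$$
They are parametrized by $Y(0)$, where now $Y=(y,\dot y)$. The linear map $Y(0)\mapsto Y(t)$ is holomorphic in $z$, and it is invertible by Lemma A.1.

Since $q,\dot q,\ddot q$ are bounded, (A.1) also holds for $f=(z-q)y$. Therefore
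$$\epsilon^{-2}(\mathcal Sf-f+\epsilon r\dot f)(t)=\alpha_t(z)y(t)+\beta_t(z)\dot y(t),$$
with $\alpha_t,\beta_t$ holomorphic and bounded by $C$. Cauchy's estimate gives the Lipschitz bound. Now take $z=\lambda_i$ and $y=w_i$. ∎

### A.3 Proof of Lemma 2.4, and an averaging lemma

Put $J=xp(x^2-2)$. Along the Duffing flow,
$$(xp)'=3p^2-x^2-4E,\qquad J'=(5x^2-4)p^2+4E(1-x^2).\tag{A.2}$$
Let $I_n=\int_0^Tx^np^2\,dt$ and $P=I_2/I_0$, so that $\Omega=3P-1$. Writing $I_n=\int x^np\,dx$ gives $dI_0/dE=T$ and $dI_2/dE=mT$. Integrating (A.2) gives
$$3I_0=(m+4E)T,\qquad(5P-4)I_0=4E(m-1)T.\tag{A.3}$$
Eliminating $m$ and $T$, we obtain
$$4E(4E+1)P_E=5P^2+8EP-4P-4E .$$
At a critical point of $P$, it follows that
$$P(5P-4)=4E(1-2P),\qquad 4E(4E+1)P_{EE}=8P-4.\tag{A.4}$$

We have $P\to1$ as $E\to-1/4$ and $P\to\infty$ as $E\to\infty$. As $E\to0$, the orbit approaches a homoclinic loop. So $T\asymp\log(1/|E|)$, while $I_0$ and $mT$ have positive finite limits. This gives the order of $m$, and (A.3) gives $P\to4/5$.

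For $E<0$, average the identities
$$(p/x)'=1-x^2-p^2/x^2,\qquad(p^3/x)'=3p^2(1-x^2)-p^4/x^2.$$
They give $m<1$ and $P<1$, and then $P>4/5$ by (A.3). By (A.4), every critical point is a strict local maximum. But since $P<1=P(-1/4+)$, such a maximum would have a local minimum to its left. So there are no critical points, and $P_E<0$.

For $E>0$, (A.4) forces $1/2<P<4/5$ and $P_{EE}>0$ at every critical point. Also $P<4/5$ for small $E>0$, by (A.3). Hence there is exactly one critical point $E_*$, and it is the minimum. On $(0,E_*)$ we have $P<4/5$, so $m<1$ by (A.3). ∎

Call a state $(w,p)$ **$\nu$-aligned** if it lies within $\nu$ of $(xu,yu)$ for some scalars $x,y$ and some unit vector $u$ with $|\Sigma u-u|\le\nu$.

**Lemma A.2.** Let $\mathcal J\subset(-1/4,E_*)\setminus\{0\}$ be a compact interval, and let $\nu,\epsilon$ be small. Consider a solution as in Lemma 2.3 that is $\nu$-aligned at time $t_0$, with $E_0=E(t_0)\in\mathcal J$. Put $T=T(E_0)$. On $[t_0,t_0+2T]$, the state stays within $O(\nu+\epsilon)$ of $(xu,x'u)$ for a Duffing solution $x$ of energy $E_0$, and
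$$E(t_0+T)-E_0=\epsilon I_0(E_0)\big(r\,\Omega(E_0)-1\big)+O(\epsilon(\nu+\epsilon)).\tag{A.5}$$
If also $\bar E(r)\in\mathcal J$, then for as long as the state remains $\nu$-aligned,
$$|E(t)-\bar E|\le Ce^{-c\epsilon(t-t_0)}|E_0-\bar E|+C(\nu+\epsilon).\tag{A.6}$$

*Proof.* The first claim is Gronwall's inequality for (2.3). Inserting it into
$$\dot E=\epsilon\big(r\,p^\top\nabla^2F\,p-|p|^2\big)+\epsilon^2p\cdot\zeta\tag{A.7}$$
gives (A.5). Since $d\Omega/dE<0$ on a slightly larger interval than $\mathcal J$,
$$|E(t_0+T)-\bar E|\le(1-c\epsilon)|E_0-\bar E|+C\epsilon(\nu+\epsilon).$$
Iterate this, and use $\dot E=O(\epsilon)$ between the sampling times. ∎

### A.4 Proof of Theorem 3.1

Normalize $\lambda_1=1$, so that $r<1/2$.

**Step 1: convergence to a critical set.** Since $v_0^\top\Sigma^2v_0\ge(v_0^\top\Sigma v_0)^2$, we have $E(0)\le-\lambda_d^2/4$. Let $\mathcal K=\{E\le-\lambda_d^2/8\}$ and $a=w^\top\Sigma w/q\le1$. On the compact set $\mathcal K$, we have $|p|^2\le aq$, and $q$ is bounded away from $0$ and $2$.

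Split $p=p_\parallel+p_\perp$ along and across $w$, and put $G=|p|^2(w\cdot p)/q$. Direct differentiation gives, on $\mathcal K$,
$$p^\top\nabla^2F\,p+G'=2a|p|^2-\Big(a-\frac{|p|^2}q\Big)|p_\perp|^2-p_\perp^\top\Sigma p_\perp-\frac{|p|^2|p_\parallel|^2}q\le2|p|^2 .$$
Also $(p\cdot\nabla F)'=p^\top\nabla^2F\,p-|\nabla F|^2$. For a small constant $\gamma>0$, put
$$\tilde E=E+\epsilon rG+\epsilon\gamma\,p\cdot\nabla F.$$
By (2.3) and (A.7), on $\mathcal K$,
$$\dot{\tilde E}\le-\epsilon(1-2r-C\gamma)|p|^2-\epsilon\gamma|\nabla F|^2+C\epsilon^2(|p|^2+|\nabla F|^2)\le-c\epsilon(|p|^2+|\nabla F|^2).$$
Since $\tilde E=E+O(\epsilon)$, the solution never leaves $\mathcal K$. The Lipschitz function $|p|^2+|\nabla F|^2$ is integrable in time, so it tends to zero. Hence $p\to0$, and for some $j$ we have $q\to\lambda_j$ while $w$ approaches the eigenspace of $\lambda_j$.

**Step 2: an invariant cone.** Write $x=w_1$ and assume $x(0)>0$. With sums over $l\ge2$, put
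$$L_l=xp_l-w_lp_1,\quad\ell=\sum L_lw_l,\quad M=\sum\frac{L_l^2}{1-\lambda_l},\quad N=2p_1^2+M,\quad R=N+(q-2)x^2 .$$
Here $R$ is a Garnier integral. Indeed, $M'=-2x\ell$ and $\ell=x(w\cdot p)-qp_1$, which give $R'=0$. Further,
$$\nabla_pR\cdot p=2N,\qquad\nabla_pR\cdot\nabla^2F\,p=2(q-1)N+8qp_1^2+10p_1\ell+2|L|^2 .$$
Let $s=p_1/x$ and $H=(5M+4p_1^2)s$. Since $s'=1-q-s^2$,
$$H'=-10p_1\ell+5M(1-q-s^2)+12p_1^2(1-q)-4p_1^2s^2.$$
Adding the two expressions yields
$$\nabla_pR\cdot\nabla^2F\,p+H'=4N+2|L|^2-M(1+3q+5s^2)-4p_1^2s^2.\tag{A.8}$$

Choose $0<c_1\le1/10$ with $2-q\ge2c_1$ on $\mathcal K$. We claim that (A.8) is at most $4N$ whenever $|R|\le c_1x^2$. If $3q+5s^2\ge1$, this follows from $|L|^2\le M$. Otherwise,
$$M=R+(2-q-2s^2)x^2\ge\tfrac32x^2,\qquad2|L|^2=2x^2|p-sw|^2\le4x^2q(1+s^2)\le\tfrac43x^2,$$
and the claim follows again.

In the cone $R\le c_1x^2$, we have $|p_1|+|L|=O(x)$. Hence $\zeta_1=O(x)$ by Lemma 2.3, and $(\nabla^2F\,p)_1=O(x)$. The derivatives of $R$ and $H$ are $O(x)$ with respect to $p_1$, and $O(x^2)$ with respect to the other $p_l$. So $\tilde R=R+\epsilon rH$ satisfies $\tilde R=R+O(\epsilon x^2)$ and
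$$\dot{\tilde R}\le-2\epsilon(1-2r)N+C\epsilon^2x^2<0\qquad\text{when }|R|\le c_1x^2,\tag{A.9}$$
because $N\ge c_1x^2$ there.

Initially $\tilde R=R<0$. While the solution is in the cone, $s$ is bounded, so $x$ cannot vanish. By (A.9), $\tilde R$ cannot reach zero. Thus $R\le C\epsilon x^2<c_1x^2$, and the solution stays in the cone forever, with $x>0$ and $\tilde R<0$.

**Step 3: excluding the other eigenvectors.** Suppose that $\Delta=1-\lambda_j>0$ in Step 1. Then $x\to0$, so $\tilde R\to0$. For large $t$, the bounded function $s$ satisfies $\dot s=\Delta-s^2+O(\epsilon)$. This forces $s^2=\Delta+O(\epsilon)$ eventually. Moreover,
$$\frac R{x^2}=2s^2+q-2+\sum\frac{(p_l-sw_l)^2}{1-\lambda_l}=(2-\lambda_j)\Big(\frac{s^2}\Delta-1\Big)+o(1).$$
So (A.9) applies for all large $t$. A negative decreasing function cannot tend to zero. Hence $j=1$ and $V\to v^1$.

**The remaining claims.** If $r=0$, then $\dot E=-\epsilon|p|^2$ and $\dot R=-2\epsilon N\le0$ exactly, for every $\epsilon$. Thus $2x^2\ge-R(0)>0$, and LaSalle's principle gives $V\to v^1$.

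The radial linearization at $v^1$ has characteristic function
$$\Gamma(\omega)=\omega^2+\epsilon\omega+2\,\mathbb Ee^{-\epsilon r\Theta\omega}.$$
For small $\epsilon$, its zeros in $\operatorname{Re}\omega\ge-1$ lie in a fixed disc. By Rouché's theorem there are exactly two, namely
$$\omega=i\sqrt2+\epsilon(r-\tfrac12)+O(\epsilon^2)\tag{A.10}$$
and its conjugate. They have positive real part if $r>1/2$. ∎

### A.5 Proof of Theorem 3.2

Normalize $\lambda_j=1$. At $\epsilon=0$, a transverse coordinate with eigenvalue $z>0$ has the linearized equation
$$y''=(z-x^2)y,\tag{A.11}$$
where $x$ is the Duffing solution with $x(0)=\rho$ and $x'(0)=0$.

**Step 1: Floquet multipliers.** We show that the monodromy of (A.11) over $T(\bar E)$ is hyperbolic if $D(z)<0$, and has nonreal eigenvalues if $D(z)>0$.

We use the classical spectrum of Lamé's equation $y''+(h-2k^2\operatorname{sn}^2(t,k))y=0$ (Magnus and Winkler, 1966, Chapter 7). Its monodromy is hyperbolic exactly for $h<k^2$ and $1<h<1+k^2$. Its multipliers are nonreal for $k^2<h<1$.

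If $\bar E<0$, then $x=\sqrt2\,a\operatorname{dn}(at,k)$ with $a^{-2}=2-k^2$. If $\bar E>0$, then $x=\sqrt2\,ka\operatorname{cn}(at,k)$ with $a^{-2}=2k^2-1$. In both cases, (A.11) becomes Lamé's equation with $h=(\rho^2-z)/a^2$. The three band edges correspond to $z\in\{1,z_+,z_-\}$, the roots of $D$. This proves the claim except when $0<z<z_-$, which requires $\bar E<0$.

In that case $U=2(1-z)-x^2$ is positive, and direct substitution gives
$$\tfrac12UU''-\tfrac14U'^2-(z-x^2)U^2=4D(z).$$
So $\sqrt U\exp(\pm i\int\sqrt{4D}/U)$ solve (A.11). Put $b=\sqrt{1+4\bar E}$ and substitute $x^2=1+b\cos\phi$, so that $dt=d\phi/\sqrt{2x^2}$. The phase gained in one period is
$$\vartheta=\pi\int_0^{2\pi}\sqrt{\frac{2(1-z)}{x^2}}\;\frac{\sqrt{(1-2z)^2-b^2}}{2\pi U}\,d\phi .$$
The second factor is a probability density. The function $2(1-z)/x^2=1+U/x^2$ exceeds $1$, and its mean under this density is
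$$1+\sqrt{\frac{(1-2z)^2-b^2}{1-b^2}}\le2.$$
By Jensen's inequality, $\pi<\vartheta\le\sqrt2\,\pi$. Thus $e^{\pm i\vartheta}$ are nonreal.

**Step 2: attraction.** Write $x=w_j$ and $Y_i=(w_i,p_i)$. Start close enough to $\rho v^j$ that $E(0)=\bar E+O(\epsilon)$. Consider the time during which $\sum_{i\ne j}|Y_i|\le\epsilon$. By (A.6), $E=\bar E+O(\epsilon)$, and Lemma 2.3 gives
$$\begin{aligned}\ddot x&=x-x^3-\epsilon\big(1-r(3x^2-1)\big)\dot x+O(\epsilon^2),\\ \dot p_i&=(\lambda_i-x^2+2\epsilon rx\dot x)w_i-\epsilon\big(1+r(\lambda_i-x^2)\big)p_i+O(\epsilon^2|Y_i|).\end{aligned}$$
Let $0=t_0<t_1<\cdots$ be the times at which $\dot x=0$ and $|x|$ is near $\rho$. Let $E_n$ be the Duffing energy at $t_n$. Since $t_{n+1}-t_n=T(\bar E)+O(\epsilon)$, (A.5) gives $E_{n+1}-E_n=O(\epsilon^2)$. Also
$$Y_i(t_{n+1})=\big(\mathcal M_i(E_n,\epsilon)+O(\epsilon^2)\big)Y_i(t_n),$$
where $\mathcal M_i$ is the transfer matrix of the displayed system without its error terms. It is smooth in both arguments. Liouville's formula gives
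$$\det\mathcal M_i(E_n,\epsilon)=1-\epsilon T(\bar E)\big(1+r(\lambda_i-m)\big)+O(\epsilon^2)\le1-c\epsilon .$$
For the last inequality, note that $rm<1$ if $\bar E<0$, while $D(\lambda_i)>0$ forces $\lambda_i>1>m$ if $\bar E>0$.

By Step 1, $\mathcal M_i(E,\epsilon)$ has nonreal eigenvalues near $(\bar E,0)$. It is therefore $\sqrt{\det\mathcal M_i}$ times an isometry, for a Euclidean norm that depends smoothly on $(E,\epsilon)$. This norm changes by a factor $1+O(\epsilon^2)$ from $E_n$ to $E_{n+1}$. Hence $|Y_i(t)|\le Ce^{-c\epsilon t}|Y_i(0)|$. For sufficiently small initial values, the restriction $\sum_{i\ne j}|Y_i|\le\epsilon$ never fails. This proves (a).

**Step 3: instability.** Suppose that the conclusion of (b) fails. Then the state is always $O(\nu)$-aligned, and $E=\bar E+O(\nu+\epsilon)$ by (A.6). The transfer matrices of $Y_i$ between turning times are $\mathcal M_i(\bar E,0)+O(\nu+\epsilon)$, and $\mathcal M_i(\bar E,0)$ is hyperbolic.

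The coefficient in (A.11) is even in $t$. So the reflection $(y,y')\mapsto(y,-y')$ exchanges the stable and unstable lines, and $Y_i(0)=(w_i(0),0)$ lies on neither. Choose an eigenbasis in which $(1,0)$ has equal stable and unstable coordinates $y_s,y_u$. For small $\nu$ and $\epsilon$, every transfer matrix preserves the cone $|y_s|\le|y_u|$ and expands $|y_u|$ by a fixed factor greater than one. Then $Y_i$ is unbounded, a contradiction. ∎

### A.6 Proof of Proposition 3.4

Changing the signs of eigenvectors, we may assume that all $v_0^{(i)}>0$. The partial energies
$$Q_i=2p_i^2+(q-2\lambda_i)w_i^2$$
sum to $4E$. Define
$$u_i=\sqrt{Q_i/(4E)},\qquad Z_i=(x_i,y_i)=(w_i,p_i)/u_i,\qquad\ell_{ij}=x_iy_j-x_jy_i,$$
and put $\ell=\max|\ell_{ij}|$ and $\theta=\max|Z_i-Z_j|$. Then $\sum u_i^2=1$ and $\sum u_i^2x_i^2=q$. At time $t_0$, as $\delta\to0$, we have $u_i\to v_0^{(i)}$ and $\theta,\ell\to0$.

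Take $\delta\le\epsilon^2$. We work on the maximal interval after $t_0$ on which $Q_i/E>0$ for all $i$, $\theta<\epsilon$ and $\ell<\epsilon^2$. The state is $O(\epsilon)$-aligned there, so $E=\bar E+O(\epsilon)$ by (A.6).

**Step 1: geometry.** The $Z_i$ are bounded, because $\theta<\epsilon$ and $\sum u_i^2|Z_i|^2=|w|^2+|p|^2$. They satisfy
$$2y_i^2+(q-2\lambda_i)x_i^2=4E,$$
so they are also bounded away from zero. Write $Z_j=aZ_i+O(\ell)$, with $a$ near $1$. The last display, for $i$ and $j$, gives $4E(a^2-1)=O(\ell+\delta)$. Hence
$$\theta=O(\ell+\delta).\tag{A.12}$$

**Step 2: the slow equations.** By Lemma 2.3,
$$\dot p_i=(\lambda_i-q)w_i+\epsilon\big(a_t(\lambda_i)w_i-b_t(\lambda_i)p_i\big),$$
where $a_t,b_t$ are uniformly bounded and Lipschitz, and $b_t(\lambda_i)=1+r(1-q)+O(\epsilon)$. Since $Q_i'=2w_i\sum_lw_l(w_ip_l-w_lp_i)$,
$$\frac{\dot Q_i}{2Q_i}=\frac1{4E}\Big[x_i\sum_lu_l^2x_l\ell_{il}+2\epsilon y_i\big(a_t(\lambda_i)x_i-b_t(\lambda_i)y_i\big)\Big].$$
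Subtract the same formula for $j$, and use (A.12) together with the identity
$$x_i\ell_{il}-x_j\ell_{jl}=x_l\ell_{ij}+(x_i-x_j)(\ell_{il}+\ell_{jl}).$$
This gives
$$\frac d{dt}\log\frac{u_i}{u_j}=\frac{q\,\ell_{ij}}{4E}+O(\epsilon(\ell+\delta)).\tag{A.13}$$
The factor $1/E$ is the source of the reversal. As $\sum u_i^2=1$, (A.13) also gives $\dot u_i/u_i=O(\epsilon^2)$.

Next differentiate $\ell_{ij}=(w_ip_j-w_jp_i)/(u_iu_j)$ and use $x_ix_j=q+O(\epsilon)$:
$$\dot\ell_{ij}=(\lambda_j-\lambda_i)q-\epsilon\big(1+r(1-q)+O(\epsilon)\big)\ell_{ij}+O(\epsilon\delta).\tag{A.14}$$

**Step 3: averaging.** Divide time into windows of length $T(\bar E)$. By Lemma A.2, the mean of $q$ on each window is $m+O(\epsilon)$. Integrating the difference between $q$ and these means gives a bounded Lipschitz function $\varphi$ with
$$q=m+\dot\varphi+O(\epsilon).$$
Put $\bar b=1+r(1-m)>1$ and $n_{ij}=\ell_{ij}e^{-\epsilon r\varphi}-(\lambda_j-\lambda_i)\varphi$. Then (A.14) becomes
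$$\dot n_{ij}=(\lambda_j-\lambda_i)m-\epsilon(\bar b+O(\epsilon))n_{ij}+O(\epsilon\delta).$$
Solving this linear equation yields
$$\ell_{ij}(t)=\frac{(\lambda_j-\lambda_i)m}{\epsilon\bar b}+O(\delta)+O\big((\ell(t_0)+\delta/\epsilon)\,e^{-\epsilon(t-t_0)/2}\big).\tag{A.15}$$
For small $\delta$, this gives $\ell<\epsilon^2/2$, and (A.12) gives $\theta<\epsilon/2$. No $u_i$ vanishes in finite time, because $\dot u_i/u_i$ is bounded. So the maximal interval is $[t_0,\infty)$.

Insert (A.15) into (A.13) and integrate:
$$\log\frac{u_i(t)}{u_j(t)}=\log\frac{v_0^{(i)}}{v_0^{(j)}}-\frac{m^2}{4\bar E\bar b}(\lambda_i-\lambda_j)\frac{t-t_0}\epsilon+O(\delta(t-t_0))+o(1).$$
Here $o(1)\to0$ as $\delta\to0$, uniformly in $t$. Finally, $\mathcal A_i=u_i|Z_i|/\sqrt{\lambda_i}$ and $|Z_i|/|Z_j|=1+O(\epsilon)$. ∎

### A.7 Proof of Proposition 3.5

Write $Z=(x,p)$ with $p=\dot x$, and $F_x=x^3-x$. Apply Lemma A.1 to $(x-1,p)$ and to $Z$. It shows that our solution never equals $(1,0)$ or $(0,0)$ while its energy is bounded.

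**Step 1: negative energies.** Near $(1,0)$ we have $r(3x^2-1)-1\ge c$. For a small constant $\gamma>0$, the function
$$W=E+\tfrac14-\epsilon\gamma pF_x$$
therefore satisfies $W\asymp|Z-(1,0)|^2$ and $\dot W\ge c\epsilon W$ on a fixed neighborhood of $(1,0)$. So $E$ reaches a fixed level above $-1/4$.

If $r<5/7$, then (A.6) with $\nu=0$ finishes the proof. If $r>5/7$, then (A.5) shows that $E$ rises to any prescribed negative level, provided that $\epsilon$ is small.

**Step 2: crossing zero.** Let $r>5/7$, and put $\psi=xp/|Z|^2$. On bounded sets,
$$\psi'=\frac{(p^2-x^2)^2}{|Z|^4}+O(|Z|^2)=\frac{4E^2}{|Z|^4}+O(|Z|^2).$$
With constants $\gamma,K_1>0$ to be chosen, define
$$\tilde E=E-\epsilon\big(\tfrac35rJ+\gamma pF_x-K_1|E|\psi\big).$$
This function is locally Lipschitz along the trajectory. By (A.2) and (A.7), almost everywhere,
$$\epsilon^{-1}\dot{\tilde E}=\big(\tfrac75r-1-\gamma(3x^2-1)\big)p^2+\gamma F_x^2-\tfrac{12}5rE(1-x^2)+K_1|E|\psi'+O(\epsilon|Z|^2).$$
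On $\{|E|\le1/8\}$ we have $p^2+F_x^2\ge c|Z|^2$. Fix $\gamma$ small and put $s=|E|/|Z|^2$. Then
$$\dot{\tilde E}\ge\epsilon|Z|^2\big(3c_1-C_1s+4K_1s^3-CK_1|E|-O(\epsilon)\big),$$
with $c_1,C_1>0$ independent of $K_1$.

Choose $K_1$ so that $C_1s\le c_1+4K_1s^3$ for all $s\ge0$. Then choose $c_2\in(0,\bar E)$ small. For small $\epsilon$, we obtain $\dot{\tilde E}\ge c_1\epsilon|Z|^2$ on $\{|E|\le c_2\}$.

By Step 1, $E$ reaches $-c_2/2$. Since $\tilde E=E+O(\epsilon)$, it cannot then leave this strip through $-c_2$. If it reaches $c_2$, then (A.6) finishes the proof. Otherwise $\int^\infty|Z|^2dt<\infty$, and so $Z\to0$. In both cases the energy stays bounded independently of $\epsilon$.

**Step 3: at most two solutions are captured.** Suppose that two of our solutions, $x$ and $\tilde x$, tend to zero and are both positive at arbitrarily late times. By the intermediate value theorem, we can shift them in time so that $x(0)=\tilde x(0)$. We can also arrange that both are as small as we wish on $[-t_1,\infty)$, with $t_1$ as large as we wish.

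Their difference $y$ satisfies
$$\ddot y+\epsilon\dot y=\mathcal S\big[(1-x^2-x\tilde x-\tilde x^2)y\big].$$
Apply Lemma A.1 to $Y=(y,\dot y)$. It gives $\mathcal Sy=y+O(\epsilon|Y|)$, and it bounds the nonlinear part by an arbitrarily small multiple of $|Y|$ for $t\ge0$. Hence $|\ddot y-y|\le\frac12|Y|$, and
$$\frac d{dt}(y\dot y)\ge\tfrac12|Y|^2\qquad(t\ge0).$$
But $y\dot y$ vanishes at $0$ and tends to zero at infinity. So $Y=0$ on $[0,\infty)$, and by Lemma A.1 on all of $\mathbb R$.

The same argument applies to two solutions that are both negative at arbitrarily late times. Since $Z$ never vanishes, every captured solution belongs to one of these two classes. ∎

### A.8 Proof of Proposition 3.6

In this subsection, constants may depend on $\epsilon$. Let $\omega$ be the root (A.10). Let $K$ be the causal Green's function of $\partial_t^2+\epsilon\partial_t+2\mathcal S$, whose Laplace transform is $1/\Gamma$. Moving the inversion contour to real part $-1$ gives
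$$K(t)=\operatorname{Re}(k_0e^{\omega t})+O(e^{-t}),\qquad k_0\ne0 .$$

Write $V=(1+a)v_0+y$ with $y\perp v_0$. While $|a|\le1$ and $|y|^2\le\delta$, expanding $g$ gives
$$\begin{aligned}\ddot y+\epsilon\dot y&=\delta g_0+\mathcal S\big[O\big((|a|+\delta)(|y|+\delta)\big)\big],\\ a&=-K*\mathcal S\big[\,|y|^2+\delta g_0\cdot y+3a^2+a^3+O(\delta|a|+\delta|y|^2)\big].\end{aligned}\tag{A.16}$$

**Step 1: a priori bounds.** We claim that there are $C_1,T_1$ such that, for small $\delta$,
$$|y(t)|\le C\delta(1+t),\qquad|a(t)|\le C_1\delta^2e^{\sigma t}\qquad(0\le t\le t_\delta-T_1).\tag{A.17}$$
Assume that $|y|^2\le\delta$ and $|a(t)|\le2C_1\delta^2e^{\sigma t}$ up to some time in this range. The integral of $2C_1\delta^2e^{\sigma t}+\delta$ over the range is at most $1$ when $T_1$ is large and $\delta$ is small. The Green's function of $\partial_t^2+\epsilon\partial_t$ is bounded by $1/\epsilon$. So Gronwall's inequality for the running maximum of $|y|$ gives the first bound, with $C$ independent of $C_1$.

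The second line of (A.16) then gives
$$|a(t)|\le C\delta^2e^{\sigma t}\big(1+C_1^2e^{-\sigma T_1}+C_1\delta t_\delta\big).$$
Take $C_1=2C$, then $T_1$ large, then $\delta$ small. Both assumptions improve strictly, which proves (A.17).

**Step 2: the limit.** On bounded time intervals, $y/\delta\to b(t)g_0$, where
$$b(t)=t/\epsilon-(1-e^{-\epsilon t})/\epsilon^2.$$
By (A.17) and the formula $\dot V(t)=\int_0^te^{-\epsilon(t-s)}\mathcal Sg(V)(s)\,ds$, the functions $a(t_\delta+\cdot)$ are bounded and equicontinuous on $(-\infty,-T_1]$. Apply dominated convergence in (A.16). Every limit point $\bar a$ is $O(e^{\sigma t})$ and satisfies
$$\bar a(t)=\operatorname{Re}(\xi e^{\omega t})-\int_{-\infty}^tK(t-s)\,\mathcal S(3\bar a^2+\bar a^3)(s)\,ds,\tag{A.18}$$
where $\xi=c_0e^{i\phi}|g_0|^2$ and
$$c_0=-k_0\,\mathbb Ee^{-\epsilon r\Theta\omega}\int_0^\infty e^{-\omega s}(b^2+b)\,ds .$$
The last integral equals
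$$\frac{2(3\omega+2\epsilon)}{\omega^3(\omega+\epsilon)^2(\omega+2\epsilon)}+\frac1{\omega^2(\omega+\epsilon)}.$$
It tends to $4/(i\sqrt2)^5$ as $\epsilon\to0$. Thus $c_0\ne0$ for small $\epsilon$.

Equation (A.18) has at most one solution that is $O(e^{\sigma t})$. Indeed, in the norm $\sup_{t\le t_1}e^{-\sigma t}|\cdot|$, the difference of two such solutions is at most $Ce^{\sigma t_1}$ times itself. It therefore vanishes for very negative $t_1$, and forward uniqueness does the rest.

So $a(t_\delta+\cdot)$ converges along the whole sequence, uniformly on $(-\infty,-T_1]$ by (A.17). The function $x=1+\bar a$ solves (3.2) and has the stated asymptotics. The integral formula for $\dot V$ gives convergence of the velocities. Continuous dependence extends the convergence to later times. ∎

### A.9 Proof of Theorem 3.3

Every sequence $\delta\to0$ has a subsequence on which the unit complex numbers $\delta^2e^{\omega t_\delta}$ converge to some $e^{i\phi}$. It suffices to show that, along such a subsequence, the conclusion eventually holds for almost every $v_0$.

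Shifting a solution in Proposition 3.6 by time $s$ multiplies its coefficient $\xi$ by $e^{\omega s}$. So the exceptions in Proposition 3.5 have coefficients on at most two logarithmic spirals $\{\xi_0e^{\omega s}:s\in\mathbb R\}$. Since $\omega$ is not real, these spirals meet the ray $c_0e^{i\phi}(0,\infty)$ in a countable set.

The function $v_0\mapsto|g_0|^2$ is real analytic and nonconstant on $\mathbb S$, so each of its level sets has measure zero. Hence, for almost every $v_0$, no coordinate vanishes, $\xi\ne0$, and the limit $x$ is not exceptional.

Fix such a $v_0$. By Proposition 3.5, there is a time $t_1$ at which $x$ has energy $\bar E+O(\epsilon)$. By Proposition 3.6, the hypotheses of Proposition 3.4 hold at $t_0=t_\delta+t_1$ for all sufficiently small $\delta$ in the subsequence. Since $t_0=O(\log(1/\delta))$, we eventually have $t_0\le\delta^{-1/2}$, and $\delta t_0/\epsilon\to0$. Proposition 3.4 now gives (3.1). ∎
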